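# The Price of Descent Constraints in Unrolled Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained dual unrolling trains a primal and a dual network so that the expected gradient norm and the expected constraint violation decrease from layer to layer. We determine how much acceleration survives this requirement. For networks that make one oracle call per layer, with arbitrary width, memory and training, the optimal depth on problems with condition number $\kappa$ is $\Theta(\kappa^{2/3}+\sqrt\kappa\log(1/\epsilon))$. The exponent $2/3$ lies strictly between those of Nesterov's method and gradient descent. For dual networks without strong concavity, and with a vanishing tolerance in the constraints, the optimal violation after $L$ layers is $\Theta(L^{-3/2})$. Explicit overdamped networks attain both bounds. Two consequences hold for first-order methods in general. The smallest achievable sum of gradient norms is $\Theta(\kappa^{2/3})$ times the initial norm, and halving the gradient norm in $O(\sqrt\kappa)$ steps forces it to grow first by a factor $\Omega(\kappa^{1/4})$.

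## I. Introduction

Algorithm unrolling turns the iterations of a solver into trainable layers, with the aim of reaching a solution in fewer steps [2], [3]. To make such networks reliable, Hadou, NaderiAlizadeh and Ribeiro [4] require each layer to descend in expectation. Hadou and Ribeiro [1] extend this principle to constrained optimization through constrained dual unrolling (CDU). Their primal network must reduce the mean gradient norm of the Lagrangian at each layer. Their dual network queries the primal network once per layer and must reduce the mean constraint violation.

The guarantees in [1] assume that these constraints are feasible at prescribed contraction rates. They do not say which rates are feasible, and so they leave open whether a descending network can be accelerated at all. Classical theory leaves a wide gap. Gradient descent decreases the gradient norm at every step and halves it in $O(\kappa)$ steps. Optimal methods halve it in $\Theta(\sqrt\kappa)$ steps [5]–[7], but do not descend. Monotone variants such as [8] report a descending sequence while querying the oracle at other points, on which no constraint is placed.

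In this paper, we close the gap and find that neither classical exponent is correct. Table I shows that the answer depends on which quantity must descend.

**Table I.** Depth needed to halve the mean gradient norm, in the worst case over problem distributions.

| Requirement at every layer | Depth |
|---|---|
| None (classical) | $\Theta(\sqrt\kappa)$ |
| Mean objective does not increase | $O(\sqrt\kappa\log\kappa)$ |
| **Mean gradient norm does not increase** | $\Theta(\kappa^{2/3})$ |
| Its $p$-th moment does not increase, $p\ge2$ | $\Theta(\kappa^{p/(p+1)})$ |
| Gradient norm does not increase, almost surely | $\Theta(\kappa)$ |

The closest earlier work concerns transients and gradient norms. Mohammadi, Samuelson and Jovanović [9] quantify the transient growth of the distance to the minimizer for particular momentum methods, and ask for algorithms that balance speed against transients. Our results give this balance for the gradient norm, over all algorithms. Diakonikolas and Wang [10] develop potentials for gradient norms, and Vernimmen and Glineur [11] limit the last-iterate performance of methods that do not know their horizon. The exponent $2/3$ also arises for ball optimization oracles [12], in a different model.

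Several of our tools have precedents. The potential combines estimate sequences [6] with aggregate linearizations [13]. The hard instances use staggered thresholds and random rotations, as in [5], [12], [14]. Saving a budget before taking risks is familiar from conservative bandits [15].

Our contributions are the following.

- We design an overdamped network whose mean residual never increases (Section III).
- We determine the optimal depth under every moment constraint, the optimal cumulative residual, and the tradeoff between speed and overshoot (Section IV-C).
- We determine the optimal depth of dual networks (Section IV-D).
- We exhibit quadratic programs on which no training can improve the exponent $2/3$ (Section V).

## II. Unrolling under Descent Constraints

### A. Primal and Dual Formulations

Consider the problem
$$\min_{x\in\mathcal X}\ f_0(x)\quad\text{s.t.}\quad \mathbf f(x)\le0,\tag{1}$$
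where the closed convex set $\mathcal X$ collects simple constraints left to the primal network. Let $\mathcal L(x,\lambda)=f_0(x)+\lambda^\top\mathbf f(x)$, let $x(\lambda)$ minimize it over $\mathcal X$, and let $g(\lambda)=\mathcal L(x(\lambda),\lambda)$ be the dual function.

Both networks minimize a convex function $h$ over a cone $\mathcal C$. For the primal network we take $h=\mathcal L(\cdot,\lambda)$ and $\mathcal C=\mathcal X=\mathbb R^n$. For the dual network, $h=-g$ and $\mathcal C$ is the nonnegative orthant. With $\Pi$ the projection onto $\mathcal C$, define the residual
$$V(y)=\|\Pi(-\nabla h(y))\|.$$
This is the gradient norm in the primal case. In the dual case it is the violation $\|[\mathbf f(x(\lambda))]_+\|$, since $\nabla g(\lambda)=\mathbf f(x(\lambda))$.

### B. Descending Networks

A *network* starts at $y_0=0$. Its $k$-th layer outputs a point $y_k\in\mathcal C$, which may be any measurable function of a random seed and the oracle answers at $y_0,\dots,y_{k-1}$. The primal oracle returns $h$ and $\nabla h$. The dual oracle is an exact primal network, which returns $x(\lambda)$ and the values of $f_0$ and $\mathbf f$ there.

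The layers may depend arbitrarily on the problem distribution, which covers every training procedure. They learn about the individual instance only through the oracle. The layers in [1] also receive problem data, but some restriction is necessary, since an unrestricted layer that reads the whole instance can output the solution.

Write $V_k=V(y_k)$. For $p\ge1$, the descent constraints are
$$\mathbb E[V_k^p]\le\mathbb E[V_{k-1}^p]\quad\text{for all }k\ge1,\tag{2}$$
where the expectation is over the instance and the seed. CDU uses $p=1$ and a design factor on the right-hand side. Our lower bounds apply to every choice of factors not exceeding one.

Throughout, $c$ and $C$ denote positive constants that depend only on $p$. We assume that $\kappa$ exceeds such a constant and write $\mu=1/\kappa$.

## III. Overdamped Unrolling

### A. Overdamped Layers

Let $h$ be $1$-smooth and $\mu$-strongly convex. A layer carries two vectors $(x,q)$ and has a parameter $\theta\in[\sqrt\mu,1]$. With $\rho=2\theta^2$, it computes
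$$
\begin{aligned}
t&=\Pi\Big(\frac{\rho x-q}{\rho+\mu}\Big)-x, & y&=x+\theta t,\\
x^+&=\Pi\Big(y-\frac{\nabla h(y)+\rho t}{1+\theta}\Big), & q^+&=\frac{q+\theta(\nabla h(y)-\mu y)}{1+\theta}.
\end{aligned}\tag{3}
$$
Its output, and its only query, is $y\in\mathcal C$. To start these layers from a queried point $\bar y$, we set $x=\bar y$ and $q=\nabla h(\bar y)-\mu\bar y$. On the orthant, $\Pi$ is a relu.

The parameter $\theta$ acts as friction. Classical acceleration corresponds to $\theta\approx\kappa^{-1/2}$, whereas the critical value here is $\theta\approx\kappa^{-1/3}$.

### B. Friction Schedule

For $p\ge2$, put $b=\kappa^{-1/(p+1)}$ and $T=\kappa b=b^{-p}$. For $p<2$, we use the schedule for $p=2$. With a constant $M$ fixed in Appendix B, the network runs three phases.

1. *Gradient phase.* Take $\lceil MT\rceil$ steps $y\leftarrow\Pi(y-\nabla h(y))$. Start the layers (3) from the last point.
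2. *Ramp phase.* Choose the integer $J$ with $b\le2^{-J}<2b$. For $s=2^{-J},2^{-J+1},\dots,1/2$, run a stage of $\lceil MTs^{1/4}\rceil$ layers with $\theta=bs^{-3/4}$.
3. *Final phase.* For $i=0,1,\dots$, run a block of $\lceil6\kappa\theta\rceil$ layers with $\theta=\max\{be^{-i/4},\sqrt\mu\}$.

The state is carried across stages and blocks, and $\theta$ never increases.

### C. Random Start

Individual layers of this schedule can have large residuals. We spread them out by repeating $y_0$ for $\xi_1+\xi_2$ layers before starting. With $W$ as in Lemma 2 below, let
$$r=e^{-p/(14\sqrt\kappa)},\qquad\tau_k=\min\{1,r^{k-2W}\}.$$
The two delays are independent. The first is uniform on $\{0,\dots,W-1\}$, and $\mathbb P(\xi_2=j)$ is proportional to $\tau_j$ for $j\ge0$.

## IV. Theoretical Analysis

The upper bound faces two obstacles. A long step may land where the gradient is large, and at the first layer there is no earlier progress to offset this risk. We first bound the total size of such events, then show that the schedule pays for them in advance, and finally convert this budget into (2).

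### A. Assumptions

**Assumption 1 (Conditioning).** The function $h$ is differentiable on $\mathcal C$ and, for all $x,y\in\mathcal C$,
$$\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\max\{\|\nabla h(x)-\nabla h(y)\|^2,\ \mu\|x-y\|^2\}.$$

**Assumption 2 (Dual regularity).** In (1), $f_0$ is continuous and $\sigma$-strongly convex, $\mathbf f$ is convex and $L_f$-Lipschitz, and $L_f^2/\sigma\le S$. The dual function has a maximizer $\lambda^\star$ with $\|\lambda^\star\|\le D$.

On $\mathbb R^n$, Assumption 1 says exactly that $h$ is $1$-smooth and $\mu$-strongly convex. Assumption 2 is used only in Theorem 3 and follows from Assumptions 1 and 2 of [1].

### B. Residual Budgets

Let $\mathcal N(x)$ be the normal cone of $\mathcal C$ at $x$, and define
$$R(x)=\operatorname{dist}(-\nabla h(x),\mathcal N(x)),\qquad\bar V(y)=\inf_{x\in\mathcal C}\{R(x)+\|x-y\|\}.$$
The function $V(x)=\operatorname{dist}(-\nabla h(x),\mathcal N(0))$ is $1$-Lipschitz, and $\mathcal N(x)\subseteq\mathcal N(0)$. Hence $V\le\bar V\le R$, with equality at the origin. We write $\bar V_k=\bar V(y_k)$.

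**Lemma 1 (Potential).** *Under Assumption 1, start the layers (3) from $\bar y$ with nonincreasing parameters $\theta_k\in[\sqrt\mu,1]$. Let $d_k$ be the value of $x^+-y$ in layer $k$. There are numbers $Q_k\ge0$ with $Q_1\le R(\bar y)^2$ such that*
$$\bar V_k\le\sqrt{Q_k}+4\|d_k\|,\qquad Q_{k+1}\le\Big(1-\frac1{6\kappa\theta_k}\Big)Q_k-\theta_k^2\|d_k\|^2.\tag{4}$$

Appendix A contains the proof. For constant $\theta$ and $\bar y=0$, summing (4) gives
$$\sum_{k\ge1}V_k^2\le(12\kappa\theta+32\theta^{-2})V_0^2.$$
The first term is the cost of moving slowly, and the second is the cost of meeting curvature at speed. They balance at $\theta\approx\kappa^{-1/3}$, which explains the exponent $2/3$.

**Lemma 2 (Residual budget).** *Let $p\ge2$. There is an integer $W\in[T,CT]$, depending only on $\kappa$ and $p$, such that under Assumption 1 the undelayed schedule satisfies*
$$\sum_{i=1}^k\bar V_i^p\le\min\{k,W\}\,V_0^p\quad(k\ge1),\qquad\bar V_k\le e^{-(k-W)/(14\sqrt\kappa)}V_0\quad(k\ge W).$$

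The proof is in Appendix B. Thus, even without randomness, the running average of the residual never exceeds its initial value.

**Lemma 3 (Random start).** *Let $p\ge1$.*

*(a) Under Assumption 1, with $y_k=y_0$ for $k\le0$, the undelayed schedule satisfies $\mathbb E[\bar V_{k-\xi_1}^p]\le\tau_kV_0^p$.*

*(b) Let $\zeta\ge0$. Suppose that $a_k=a_0$ for $k\le0$ and $0\le a_k\le\tau_ka_0+\zeta$ for all $k$. Then $m_k=\mathbb E[a_{k-\xi_2}]$ satisfies*
$$m_k\le m_{k-1}+\frac{\zeta}{2W}\quad(k\ge1),\qquad m_k\le2\tau_ia_0+\zeta\quad(k\ge2i\ge4W).$$

Appendix C proves this lemma. It turns a decreasing upper bound on the mean residual into a decrease of the mean residual itself.

### C. Primal Network Depth

**Theorem 1 (Optimal depth).** *Let $p\ge1$ and $0<\epsilon\le1/2$, and define*
$$K^\star=\kappa^{\max\{2/3,\ p/(p+1)\}}+\sqrt\kappa\log(1/\epsilon).$$

*(a) For every instance satisfying Assumption 1, on either cone and in any dimension, the network of Section III satisfies (2). Moreover, $\mathbb E[V_K^p]\le\epsilon^pV_0^p$ for all $K\ge CK^\star$.*

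*(b) There is a distribution of instances on some $\mathbb R^n$, satisfying Assumption 1 with $V_0=1$, on which every network that satisfies (2) and $\mathbb E[V_K^p]\le\epsilon^p$ has $K\ge cK^\star$.*

The proof is in Appendix E. Part (a) holds for each instance, and hence for every training or test distribution. Part (b) limits the design factors of CDU. On the hard distribution for $p=1$ and $\epsilon=1/2$, factors $\alpha_k\le1$ whose product reaches $1/2$ in fewer than $c\kappa^{2/3}$ layers make training infeasible for every network in our model.

The randomness in part (a) is necessary. Appendix E also shows that almost sure descent requires $\Omega(\kappa)$ layers.

The next result involves no descent constraint.

**Theorem 2 (Cumulative residual and overshoot).** *Consider instances on $\mathbb R^n$, with $n$ arbitrary, that satisfy Assumption 1.*

*(a) A deterministic network achieves $\sum_{k\ge0}V_k\le C\kappa^{2/3}V_0$ on every instance. On some distribution with $V_0=1$, every network has $\sum_{k\ge0}V_k\ge c\kappa^{2/3}$ with probability at least $11/12$.*

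*(b) Let $1\le A\le\kappa^{1/4}$. In the worst case over distributions, the least depth $K$ at which one can have $\mathbb E V_K\le\frac12\mathbb E V_0$ and $\max_{k\le K}\mathbb E V_k\le A\,\mathbb E V_0$ satisfies*
$$c(\kappa/A)^{2/3}\le K\le C\big((\kappa/A)^{2/3}+\sqrt\kappa\log\kappa\big).$$

Appendix F gives the proof. In particular, depth $O(\sqrt\kappa)$ forces $A=\Omega(\kappa^{1/4})$. Large excursions of the gradient norm are therefore unavoidable for any fully accelerated method, learned or not.

Descent of the objective value is offered in [1] as an alternative to (2). The two constraints have different prices.

**Proposition 1 (Objective descent).** *Consider a distribution of instances on $\mathbb R^n$ satisfying Assumption 1 with $V_0=1$. Train each layer in turn to minimize $\Delta_k=\mathbb E[h(y_k)-\min h]$. Then $\Delta_k$ is nonincreasing, and $\mathbb E[V_K^2]\le\epsilon^2$ for $0<\epsilon\le1/2$ and $K\ge C\sqrt\kappa\log(\kappa/\epsilon)$.*

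The proof, in Appendix G, is the classical subspace-search argument [5], [16] applied to random vectors.

### D. Dual Network Depth

When the dual function is strongly concave, Theorem 1(a) gives exact descent of the mean violation. Under Assumption 2 alone, we allow a small tolerance in each constraint, as the analysis in [1] does.

**Theorem 3 (Optimal dual depth).** *Suppose that $SD/\epsilon$ exceeds an absolute constant. Write $x_l=x(\lambda_l)$ and $U_l=\|[\mathbf f(x_l)]_+\|$. For a dual network of depth $L$, consider the requirements*
$$\mathbb E U_l\le\mathbb E U_{l-1}+\epsilon/L\quad(1\le l\le L),\qquad\mathbb E U_L\le\epsilon.\tag{5}$$

*(a) One network of depth $L\le C(SD/\epsilon)^{2/3}$ satisfies (5) on every problem obeying Assumption 2. Its output also satisfies $\mathbb E\|x_L-x^\star\|\le\sqrt{\epsilon D/\sigma}$, where $x^\star$ solves (1).*

*(b) On some distribution of quadratic programs obeying Assumption 2, every network that satisfies (5) has $L\ge c(SD/\epsilon)^{2/3}$.*

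The proof is in Appendix H. The optimal violation of a descending dual network is thus $\Theta(SD/L^{3/2})$. For comparison, dual ascent guarantees order $SD/L$, and accelerated methods without descent constraints reach $SD/L^2$ up to logarithms.

## V. Quadratic Programs with Linear Constraints

We now describe the instances behind the exponent $2/3$. For $1\le A\le\kappa^{1/4}$, set
$$N=\big\lfloor(\kappa/(16A))^{2/3}\big\rfloor,\qquad a=\frac1{2\sqrt N}.$$
Draw uniformly random orthonormal vectors $u_0,\dots,u_N\in\mathbb R^n$ and consider
$$\min_{\pi\ge0,\ w}\ \sum_{i=1}^N(\pi_i^2+Ai\,\pi_i)+\frac\kappa2\|w\|^2\quad\text{s.t.}\quad u_0-\sum_{i=1}^N\pi_i(au_0-u_i)-w=0.\tag{6}$$
For a multiplier $y$, write $s_i=\langle u_i,y\rangle$. The Lagrangian is minimized at $\pi_i=\frac12[as_0-s_i-Ai]_+$ and $w=\mu y$. The negated dual function is
$$h(y)=-s_0+\frac14\sum_{i=1}^N[as_0-s_i-Ai]_+^2+\frac\mu2\|y\|^2.\tag{7}$$
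The Gram matrix of the vectors $au_0-u_i$ has norm $1+a^2N=5/4$. Hence $h$ is $(5/8+\mu)$-smooth, satisfies Assumption 1 on $\mathbb R^n$, and has $V_0=1$.

**Lemma 4 (Cost of progress).** *Let $n$ be a sufficiently large polynomial in $\kappa$, and let the oracle for (7) also return $\pi$. For every network, with probability at least $11/12$, every $K$ with $V_K<3/4$ satisfies*
$$\sum_{k=1}^K\Big(3+\frac{2V_k}A\Big)\ge N.\tag{8}$$
*Consequently, if $\mathbb E V_k\le A$ for $k\le K$ and $\mathbb E V_K\le1/2$, then $K\ge N/20$.*

Appendix D contains the proof. To reduce its residual, a network must move along $u_0$ past all $N$ thresholds. It cannot compensate for a threshold before it has seen the corresponding direction $u_i$. A layer that crosses many new thresholds therefore has a large residual.

## VI. Conclusions

Mean descent constraints permit acceleration, but they change its optimal exponent from $1/2$ to $2/3$. The exponent stays at $2/3$ for moments $1\le p\le2$ and then rises toward the gradient-descent value $1$. For dual networks, the corresponding rate is $L^{-3/2}$. These results concern one oracle call per layer and the worst distribution, in high dimension. Particular families, such as unconstrained quadratics, can be easier, and we have not analyzed inexact primal responses in Theorem 3.

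## Appendix A. Proof of Lemma 1

For $y\in\mathcal C$, the function
$$\ell_y(u)=h(y)+\langle\nabla h(y),u-y\rangle+\tfrac\mu2\|u-y\|^2$$
is a lower bound for $h$ on $\mathcal C$. Start with $\ell=\ell_{\bar y}$ and update $\ell^+=(1-\omega)\ell+\omega\ell_y$, where $\omega=\theta/(1+\theta)$. Then $\ell\le h$ on $\mathcal C$ and $\nabla\ell(u)=q+\mu u$ at every layer. Define
$$\Psi=\max_{u\in\mathcal C}\Big\{h(x)-\ell(u)-\frac\rho2\|u-x\|^2\Big\},\qquad Q=2(\rho+\mu)\Psi.$$
The maximizer is $z=x+t$. The maximized function is $(\rho+\mu)$-strongly concave and nonnegative at $x$, so
$$\Psi\ge\tfrac{\rho+\mu}2\|t\|^2,\qquad\rho\|t\|\le\sqrt Q.\tag{9}$$

Substituting $v=(\rho+\mu)(u-x)$ gives
$$Q=2(\rho+\mu)\big(h(x)-\ell(x)\big)+\max_{v\in(\rho+\mu)(\mathcal C-x)}\big\{-2\langle\nabla\ell(x),v\rangle-\|v\|^2\big\}.$$
The set $\mathcal C-x$ is convex and contains $0$, so lowering $\rho$ cannot increase $Q$. Initially the first term vanishes, and $\langle\chi,v\rangle\le0$ for every $\chi\in\mathcal N(\bar y)$. Hence $Q_1\le\|\nabla h(\bar y)+\chi\|^2$, which gives $Q_1\le R(\bar y)^2$.

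It remains to analyze one layer with $\rho$ fixed. Take $u\in\mathcal C$ and put $d=x^+-y$ and $w=u-y-t$. Then
$$u-z=w+\theta t,\qquad u-x^+=t+w-d,\qquad(1-\omega)x+\omega u=y+\omega w\in\mathcal C.$$
Optimality of $z$ and convexity of $\ell$ give
$$\ell(u)\ge\ell(z)-\rho\langle t,u-z\rangle=h(x)-\Psi-\tfrac\rho2\|t\|^2-\rho\langle t,w+\theta t\rangle.$$
Bound $h(x)$ and $\ell_y(u)$ below by the tangent plane of $h$ at $y$. Since $(1-\omega)\theta=\omega$,
$$\ell^+(u)\ge h(y)+\omega\langle\nabla h(y),w\rangle-(1-\omega)\Psi-\tfrac{(1+\omega)\rho}2\|t\|^2-(1-\omega)\rho\langle t,w\rangle.$$
Smoothness gives $h(x^+)\le h(y)+\langle\nabla h(y),d\rangle+\frac12\|d\|^2$. With $G=\nabla h(y)+\rho t$, we obtain
$$
\begin{aligned}
h(x^+)-\ell^+(u)-\tfrac\rho2\|u-x^+\|^2\le{}&(1-\omega)\Psi+\tfrac{\omega\rho}2\|t\|^2\\
&+\langle G,d-\omega w\rangle+\tfrac12\|d\|^2-\theta^2\|w-d\|^2.
\end{aligned}\tag{10}
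$$

The definition of $x^+$ implies that $\chi:=-G-(1+\theta)d$ lies in $\mathcal N(x^+)$. Testing against $y+\omega w\in\mathcal C$ yields
$$\langle G,d-\omega w\rangle\le-\|d\|^2+\theta\langle d,w-d\rangle\le-\tfrac34\|d\|^2+\theta^2\|w-d\|^2.$$
Insert this in (10), use (9), and maximize over $u$:
$$\Psi^+\le\Big(1-\frac{\omega\mu}{\rho+\mu}\Big)\Psi-\frac14\|d\|^2.$$
The second inequality of (4) follows from $\omega\ge\theta/2$ and $2\theta^2\le\rho+\mu\le3\theta^2$.

Finally,
$$R(x^+)\le\|\nabla h(y)+\chi\|+\|d\|\le\rho\|t\|+3\|d\|.$$
Since $\bar V(y)\le R(x^+)+\|d\|$, the first inequality of (4) follows from (9). ∎

## Appendix B. Proof of Lemma 2

The estimates below are homogeneous, and all residuals vanish if $V_0=0$. We therefore take $V_0=1$. Write $v_k=\bar V_k^p$ and call $\sum_{i=1}^k(1-v_i)$ the *credit* after layer $k$. We first show that the credit is never negative. Let $M\ge24$, and note that $b\le1/4$ for large $\kappa$.

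*Gradient phase.* Let $y^+=\Pi(y-\nabla h(y))$. Since $y=\Pi(y+\chi)$ for $\chi\in\mathcal N(y)$, we have $\|y^+-y\|\le R(y)$. Also $y-\nabla h(y)-y^+\in\mathcal N(y^+)$, so Assumption 1 gives
$$R(y^+)^2\le\|\nabla h(y^+)-\nabla h(y)-(y^+-y)\|^2\le(1-\mu)R(y)^2.$$
Thus $v_k\le R(y_k)^2\le e^{-k/\kappa}$. In the second half of the phase, this is at most $e^{-4b}\le1-2b\le1-2^{-J}$. The first ramp stage, with $s=2^{-J}$, therefore begins with
$$Q\le1-s,\qquad\text{credit}\ge MTs^{5/4}/8.\tag{11}$$

*Ramp phase.* Suppose that (11) holds at the start of stage $s$. For a layer of this stage, let $\delta=1-Q_k$ and $\delta^+=1-Q_{k+1}$. Lemma 1 gives $s\le\delta\le\delta^+\le1$ and $\theta^2\|d_k\|^2\le\delta^+-\delta$. Since $Q_k\le1$ and $p\ge2$, there is $B=B(p)$ with
$$v_k\le Q_k+B(\|d_k\|+\|d_k\|^p).$$
Now use
$$B\|d_k\|\le\frac{\delta^+}2+\frac{B^2\|d_k\|^2}{2\delta^+},\qquad\delta^+-\delta\le\frac{\delta^+-\delta}{\delta^+}\le\log\frac{\delta^+}\delta.$$
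With $B_1=(B+1)^2/2$, these give
$$1-v_k\ge\delta/2-B_1\theta^{-p}\log(\delta^+/\delta).$$
The logarithms telescope. Moreover, $\theta^{-p}\le Ts^{3/2}$ and $s^{1/4}\log(1/s)\le2$. The first $j$ layers of the stage therefore change the credit by at least
$$js/2-2B_1Ts^{5/4}.$$
If $M\ge16B_1$, the credit stays nonnegative during the stage. It ends at no less than $\frac38MTs^{5/4}\ge MT(2s)^{5/4}/8$.

The stage also multiplies $Q$ by at most $e^{-Ms/6}$, which is at most $1-2s$ when $s\le1/4$. Thus (11) propagates, and the ramp ends with credit at least $MT/8$. The stage lengths form a geometric series up to rounding, so the first two phases have total length $T_0=O_p(MT)$.

*Final phase.* Block $i$ begins with $Q\le e^{-i}$ and has at most $7\kappa\theta\le7T$ layers. Within it, $\sum\|d_k\|^2\le e^{-i}/\theta^2$. Hence
$$\sum_{k\in\text{block }i}v_k\le2^p(7T+4^p\theta^{-p})e^{-ip/2}\le2^p(7+4^p)Te^{-ip/4}.$$
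The sum over all blocks is at most $B_2T$, where $B_2$ depends only on $p$. Fix $M=\max\{24,16B_1,8B_2\}$. Then the credit is always nonnegative, and $\sum_kv_k\le T_0+B_2T$.

Every layer $k$ in block $i$ satisfies
$$k\le T_0+32T+7(i+1)\sqrt\kappa,\qquad\bar V_k\le5\sqrt\kappa\,e^{-i/2}.\tag{12}$$
Both claims follow with
$$W=\big\lceil T_0+(32+B_2)T+14\sqrt\kappa\log(9\sqrt\kappa)\big\rceil,$$
which is at most $CT$ because $T\ge\kappa^{2/3}$. ∎

## Appendix C. Proof of Lemma 3

(a) Let $p\ge2$. The expectation is the average of $\bar V_i^p$ over $k-W<i\le k$. For $k\le W$, the first bound of Lemma 2 controls the $k$ terms with positive index, and the other terms equal $V_0^p$. For $k>W$, the same bound controls the whole sum. In both cases the average is at most $V_0^p$. For $k\ge2W$, the second bound shows that each term is at most $r^{k-2W}V_0^p$. The case $p<2$ follows from $p=2$ by Jensen's inequality.

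(b) Let $Z=\sum_{j\ge0}\tau_j=2W+1/(1-r)$. Then
$$Z(m_k-m_{k-1})=a_k-\sum_{j\ge1}(\tau_{j-1}-\tau_j)a_{k-j}\le a_k-\tau_{k-1}a_0\le\zeta,$$
where we kept only the terms with $j\ge k$. This proves the first claim.

For $i\ge2W$, we have $\mathbb P(\xi_2>i)\le\tau_i$. If $k\ge2i$, then $a_{k-\xi_2}\le\tau_ia_0+\zeta$ when $\xi_2\le i$, and $a_{k-\xi_2}\le a_0+\zeta$ otherwise. Averaging proves the second claim. ∎

## Appendix D. Proof of Lemma 4

*Unseen directions.* Let $h^{(j)}$ retain only the hinge terms with $i\le j$. Define a counter by $j_0=0$ and
$$j_k=\min\big\{N,\ \max\{j_{k-1},\lceil a\langle u_0,y_k\rangle/A\rceil\}\big\}.$$
With $\eta=1/2$, call layer $k$ *blind* if $|\langle u_i,y_k\rangle|\le\eta$ for all $i>j_{k-1}$. At a blind layer every hinge with $i>j_k$ vanishes, so $h$ and $h^{(j_k)}$ give the same oracle answer.

We claim that if $n\ge N+12N^2B^2/\eta^2$, then with probability at least $11/12$,
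$$\text{for every }K\le N,\quad\max_{k\le K}\|y_k\|\le B\ \Longrightarrow\ \text{layers }1,\dots,K\text{ are blind}.\tag{13}$$

To see this, run the network with the same seed against an oracle that answers query $k$ using $h^{(j_k)}$. By induction, in this run the event $\{j_{k-1}=j\}$, and the point $y_k$ on that event, are determined by the seed and $u_0,\dots,u_j$. Given these, each $u_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Chebyshev's inequality gives
$$\mathbb P\big(i>j_{k-1},\ \|y_k\|\le B,\ |\langle u_i,y_k\rangle|>\eta\big)\le\frac{B^2}{\eta^2(n-N)}.$$
Take a union bound over the $N^2$ pairs $(i,k)$. Outside the resulting event, the two runs coincide up to the first query of norm greater than $B$. This proves (13).

Take $B=\kappa(AN+1)$ and assume (13). Inequality (8) is immediate if $K>N$ or if $V_k>AN$ for some $k\le K$. Otherwise strong convexity gives $\|y_k\|\le\kappa(V_k+1)\le B$, so all $K$ layers are blind.

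*Crossing thresholds is costly.* From (7),
$$-\nabla h(y)=u_0-\sum_i\pi_i(au_0-u_i)-\mu y.$$
Suppose that $j_k>j_{k-1}$, and let $i=j_{k-1}+1$. At $y_k$ we have $as_0>A(j_k-1)$ and $|s_i|\le1/2$. Therefore
$$V_k\ge\pi_i-\mu s_i\ge\frac A2(j_k-j_{k-1}-2)-\frac12.$$
It follows that $j_k-j_{k-1}\le3+2V_k/A$ for every $k\le K$.

*All thresholds must be crossed.* Suppose that $j_K<N$. At $y_K$ we then have $s_0\le AN/a=2AN^{3/2}\le\kappa/8$. Let
$$e=u_0+a\sum_{i:\pi_i>0}u_i,\qquad\|e\|^2\le5/4.$$
Whenever $\pi_i>0$, the vector $e$ is orthogonal to $au_0-u_i$, and $s_i\le as_0$. Hence $\langle y_K,e\rangle\le s_0\|e\|^2$, and
$$V_K\ge\frac{1-\mu\langle y_K,e\rangle}{\|e\|}\ge\frac{1-5/32}{\sqrt{5/4}}>\frac34.$$
Thus $V_K<3/4$ forces $j_K=N$, which proves (8).

If $\mathbb E V_K\le1/2$, then $\mathbb P(V_K<3/4)\ge1/3$, so (8) holds with probability at least $1/4$. If also $\mathbb E V_k\le A$ for $k\le K$, the left side of (8) has mean at most $5K$. Hence $K\ge N/20$. ∎

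## Appendix E. Proof of Theorem 1

(a) By Lemma 3(a) and $V\le\bar V$, Lemma 3(b) applies to $a_k=\mathbb E[V_{k-\xi_1}^p]$ with $\zeta=0$. The resulting $m_k$ is the $p$-th moment of the residual of the delayed network, which proves (2). Taking $i=2W+\lceil14\sqrt\kappa\log(2/\epsilon)\rceil$ gives $m_K\le\epsilon^pV_0^p$ for $K\ge2i$.

(b) By Jensen's inequality, the hypotheses imply $\mathbb E V_k\le1$ and $\mathbb E V_K\le\epsilon$. We give three distributions and use the one with the largest lower bound. The first is (7) with $A=1$, for which Lemma 4 gives $K\ge c\kappa^{2/3}$.

*The term $\kappa^{p/(p+1)}$.* On the real line, let
$$h(y)=-y+\tfrac\mu2y^2+\tfrac14[y-z]_+^2,$$
where $z$ is uniform on $[0,H]$ and $H=\kappa/8$. Fix the seed and let $\hat y_k$ be the outputs when the last term is absent. Set $b_k=\min\{H,\max_{i\le k}\hat y_i\}$.

If $z>b_K$, the last term is never seen and $V_K\ge7/8$. Thus $\mathbb E V_K\le1/2$ implies $\mathbb E b_K\ge3H/7$.

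If $b_{k-1}<z<b_k$, then $y_k=\hat y_k\ge b_k$, so $V_k+1\ge(b_k-z)/2$. Integrating over $z$ and applying Jensen's inequality gives
$$2^pK\ge\sum_{k=1}^K\mathbb E(V_k+1)^p\ge\frac{\mathbb E\sum_k(b_k-b_{k-1})^{p+1}}{2^p(p+1)H}\ge\frac{(3H/7)^{p+1}}{2^p(p+1)HK^p}.$$
Hence $K\ge c\kappa^{p/(p+1)}$.

If $V_k\le1$ almost surely, the same inequality for $V_k+1$ forces $b_k-b_{k-1}\le4$ almost surely. Then $K\ge3H/28$, which proves the lower bound in the last row of Table I.

*The term $\sqrt\kappa\log(1/\epsilon)$.* This is a version of the classical chain bound [5], [6]. We may assume $\log(1/\epsilon)\ge\kappa^{1/6}$, since otherwise $\kappa^{2/3}$ dominates. Let $N=\lceil\sqrt\kappa\log(1/\epsilon)\rceil$ and, with random $u_i$ and coordinates $s_i$ as before, set
$$h(y)=-s_0+\frac1{16}\sum_{i=1}^N[s_{i-1}-s_i-\epsilon]_+^2+\frac\mu2\|y\|^2.$$
This function satisfies Assumption 1 with $V_0=1$. Use the counter $j_k=k$ and the threshold $\eta=\epsilon/2$. At a blind layer all hinges with $i>j_k$ again vanish, so the proof of (13) applies. Take $B=\kappa(12N+1)$ and $n$ as required there.

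Suppose that $K<N$. By Markov's inequality, with probability at least $1/3$ we have (13), $V_K\le2\epsilon$, and $\max_{k\le K}V_k\le12N$. On this event layer $K$ is blind.

At $y_K$, put $\pi_0=1$ and $\pi_i=\frac18[s_{i-1}-s_i-\epsilon]_+$. Then $\pi_{K+1}=0$ and $|s_K|\le\epsilon/2$. The gradient bound and the definition of $\pi_i$ give
$$\pi_i\le\pi_{i+1}+\mu s_i+2\epsilon,\qquad s_{i-1}\le s_i+8\pi_i+\epsilon.$$
Therefore $z_i=\pi_{i+1}+\sqrt\mu[s_i]_+$ satisfies $z_K\le\epsilon$ and $z_{i-1}\le e^{9\sqrt\mu}(z_i+3\epsilon)$. Consequently,
$$1\le z_0+2\epsilon\le3(K+1)\epsilon\,e^{9K/\sqrt\kappa}\le3\sqrt\kappa\,\epsilon\,e^{10K/\sqrt\kappa}.$$
For large $\kappa$, this yields $K\ge\frac1{20}\sqrt\kappa\log(1/\epsilon)$. ∎

## Appendix F. Proof of Theorem 2

*Upper bounds.* Run only the final phase from $y_0$, with $b=(A^2\kappa)^{-1/3}\ge\sqrt\mu$ and $T=\kappa b=(\kappa/A)^{2/3}$. Normalize $V_0=1$. By (4) and Cauchy–Schwarz, the residuals in block $i$ sum to at most
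$$\big(7T+4\sqrt{7\kappa/\theta}\big)e^{-i/2}.$$
Since $\sqrt{\kappa/\theta}\le ATe^{i/8}$, we obtain $\sum_{k\ge1}V_k\le C_0AT$ for an absolute constant $C_0$. The case $A=1$ proves the upper bound in (a).

For $A\ge2$, delay the start uniformly over $\lceil2C_0T\rceil$ values. Every mean residual is then at most $1+A/2\le A$. By (12) with $T_0=0$, the residual is at most $1/2$ after $C(T+\sqrt\kappa\log\kappa)$ layers. For $A<2$, use Theorem 1(a).

*Lower bounds.* Part (b) is Lemma 4. For (a), take $A=1$ and assume the event of that lemma. If the residual never falls below $3/4$, its sum is infinite. Otherwise, let $K$ be the first layer at which it does. Then $3K\le4\sum_{k<K}V_k$, and (8) gives $\sum_{k\le K}V_k\ge N/6$. ∎

## Appendix G. Proof of Proposition 1

The functional $Y\mapsto\mathbb E[h(Y)-\min h]$ is smooth and strongly convex on $L^2$. It therefore has a minimizer $y_k$ among the square-integrable functions of the earlier answers, and $G_k=\nabla h(y_k)$ is orthogonal in $L^2$ to all such functions. In particular, for $k\ge1$, it is orthogonal to $G_0,\dots,G_{k-1}$ and to $y_0,\dots,y_k$. Comparison with a gradient step gives $\Delta_{k+1}\le\Delta_k-\frac12\mathbb E\|G_k\|^2$.

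Let $y^\star$ minimize $h$. For $j<k\le j+m$, convexity and orthogonality give
$$\Delta_{j+m}\le\Delta_k\le\mathbb E\langle G_k,y_j-y^\star\rangle.$$
Summing over $k$ and using Cauchy–Schwarz yields $m\Delta_{j+m}\le\sqrt{2\Delta_j}\sqrt{2\kappa\Delta_j}$. Thus $\Delta_k$ halves every $\lceil4\sqrt\kappa\rceil$ layers. The claim follows from $\Delta_0\le\kappa/2$ and $\mathbb E V_K^2\le2\Delta_K$. ∎

## Appendix H. Proof of Theorem 3

(a) Let $x=x(\lambda)$ and $x'=x(\lambda')$. Adding the strong-convexity inequalities for the two Lagrangians gives
$$\langle\lambda-\lambda',\mathbf f(x')-\mathbf f(x)\rangle\ge\sigma\|x-x'\|^2\ge S^{-1}\|\mathbf f(x)-\mathbf f(x')\|^2.\tag{14}$$
In particular, $\nabla g$ is $S$-Lipschitz and $x(\cdot)$ is $\sqrt{S/\sigma}$-Lipschitz. Optimality of $\lambda^\star$ gives $\mathbf f(x(\lambda^\star))\in\mathcal N(\lambda^\star)$. These are the KKT conditions, so $x(\lambda^\star)=x^\star$ and $U_0\le SD$.

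Set $\nu=\epsilon/(3D)$ and
$$h(\lambda)=\frac{-g(\lambda)+\frac\nu2\|\lambda\|^2}{S+\nu}.$$
By (14), $h$ satisfies Assumption 1 with $\kappa=1+3SD/\epsilon$. Run the network of Section III on $h$ with $p=1$, for $L=6W\le C\kappa^{2/3}$ layers.

We first compare the true violation $U$ with the quantity $\bar V$ of $h$. For $\chi\in\mathcal N(\lambda)$, let $e=-\nabla g(\lambda)+\chi$. Monotonicity of $-\nabla g+\mathcal N$ gives $\langle e,\lambda-\lambda^\star\rangle\ge0$, so
$$\|e+\nu\lambda\|\,\|e\|\ge\langle e+\nu\lambda,e\rangle\ge\|e\|^2-\nu D\|e\|.$$
Since $U(\lambda)\le\|e\|$, we obtain $U\le(S+\nu)R+\epsilon/3$. As $U$ is $S$-Lipschitz, it follows that
$$U\le(S+\nu)\bar V+\epsilon/3,\qquad U_0=(S+\nu)\bar V_0.\tag{15}$$

By (15) and Lemma 3(a), Lemma 3(b) applies to the mean violations with $\zeta=\epsilon/3$. The increase per layer is at most $\epsilon/(6W)=\epsilon/L$.

Applied to $\bar V$ with $\zeta=0$ and $i=3W$, the same lemma gives
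$$\mathbb E\bar V(\lambda_L)\le2e^{-W/(14\sqrt\kappa)}D\le\kappa^{-2}D$$
for large $\kappa$. Then (15) yields $\mathbb E U_L\le\epsilon$.

Let $\lambda_\nu$ minimize $h$. Strong convexity gives $\|\lambda-\lambda_\nu\|\le\kappa R(\lambda)$, and hence $\|\lambda-\lambda_\nu\|\le\kappa\bar V(\lambda)$. By (14) and the optimality conditions for $\lambda_\nu$ and $\lambda^\star$,
$$\sigma\|x(\lambda_\nu)-x^\star\|^2\le\nu\langle\lambda_\nu,\lambda^\star-\lambda_\nu\rangle\le\nu D^2/4.$$
Therefore
$$\sqrt\sigma\,\mathbb E\|x_L-x^\star\|\le\sqrt S\,D/\kappa+\sqrt\nu\,D/2\le\sqrt{\epsilon D}.$$

(b) Take (6) with $A=3/2$ and $\kappa=SD/(6\epsilon)$. Keep $\pi\ge0$ in $\mathcal X$ and write the equality as two inequalities. For multipliers $(\lambda^+,\lambda^-)$ and $y=\lambda^+-\lambda^-$, the violation is $\|\nabla h(y)\|$, with $h$ as in (7). The dual oracle's answer is determined by $y$, $\pi$ and $\nabla h(y)$, so Lemma 4 applies.

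This program has $\sigma=2$ and $L_f^2\le9/2$, so $L_f^2/\sigma\le3$. Strong convexity of $h$ gives an optimal multiplier of norm at most $\kappa$. Multiply the constraints by $2\epsilon$ and the objective by $12\epsilon^2/S$. The multipliers scale by $6\epsilon/S$, so Assumption 2 holds and $U_0=2\epsilon$.

Now (5) implies $\mathbb E U_l\le\frac32U_0$ for all $l$ and $\mathbb E U_L\le\frac12U_0$. Lemma 4 gives $L\ge N/20\ge c(SD/\epsilon)^{2/3}$. ∎
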